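# The Cost of the Norm Test Along Random Directions in Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bollapragada, Karamanli and Wild [1] estimate gradients by finite differences along $N$ random directions in $\mathbb R^d$ and choose sample sizes with a norm test. Their complexity bounds concern a condition averaged over all directions, and they favor coordinate directions over smoothing. The implemented test sees only the directions that were drawn. We study what this test costs on strongly convex problems with condition number $\kappa$, and find that the ranking reverses. With randomized coordinates and any $N<d$, reaching accuracy $\epsilon$ on a separable quadratic takes at least $\epsilon^{-\lambda}$ function evaluations, where $\lambda$ approaches $\kappa$ for small step sizes. With Gaussian, spherical or uniform subspace directions, the cost is $O(1/\epsilon)$, but it carries an extra factor $(d\kappa/N)^{2/N}$. Our upper and lower bounds on this factor agree up to a logarithm, and up to a constant for fixed $N$. An occasional test along all coordinates removes both effects.

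## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)],$$
where only values $f(x,\zeta)$ are available and one realization of $\zeta$ may be used at several points. The framework of [1] draws directions and realizations at each iteration, forms a finite-difference gradient estimate, and enlarges the sample when the estimate is small relative to its standard error.

A small estimate has two possible causes. Either the gradient is small, or it is nearly orthogonal to the sampled directions. The test cannot tell these apart, and an increase made for the second reason is paid for at every later iteration. We ask how large the accumulated cost is, and how it depends on the number and the distribution of the directions.

### 1.1 Literature Review

**Adaptive sampling.** The norm test for sample sizes is due to Byrd et al. [2]. The closest work to ours is [1], which adapts it to five gradient estimators. That paper bounds the sample complexity under population conditions that average over directions, and remarks that further assumptions could give similar bounds for a direction-wise condition. The sequel [3] also analyzes an averaged condition. Neither bounds the cost of the implemented test.

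For gradient oracles, Jastrzębski [4] shows that a test on the current sample cannot in general enforce the population condition, and analyzes a different rule based on past samples. The potential in our Lemma 3.2, an optimality gap plus a variance term, has the form used there.

**Random subspaces.** Shashaani, Cartis and Dzahini [5] analyze a subspace trust-region method whose sample sizes are tied to the radius. Their pathwise bounds use a logarithmically growing subspace dimension. Omiya, Poirion and Takeda [6] study noiseless Polyak steps, which also divide by the squared norm of a projected gradient. Their analysis requires at least three Gaussian or Haar directions, and their one-step bound fails for coordinate directions. We know of no earlier sample complexity bounds, upper or lower, for the norm test along sampled directions.

### 1.2 Contributions

1. For randomized coordinates, we prove a lower bound whose exponent in $1/\epsilon$ grows linearly with $\kappa$ (Theorem 3.4), although $O(\log(1/\epsilon))$ iterations suffice (Theorem 3.3). For $N=1$, the direction-wise population condition of [1] has the same defect (Proposition 3.5).
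2. For rotation-invariant directions, we show that the test inflates the cost by $(d\kappa/N)^{2/N}$, up to a factor $\min\{N,\log(d\kappa)\}$ (Theorems 3.7(a) and 3.8). The dependence on the dimension is $d^3$ for one direction, $d^2$ for two, and nearly linear once $N$ is of order $\log(d\kappa)$.
3. We show that testing along all coordinates, on a fraction $N/d$ of the iterations, gives a cost linear in $d$ and $1/\epsilon$ for all five estimators and every $N\le d$ (Theorem 3.7(b)).

### 1.3 Notation

Norms are Euclidean, $F^*$ is the optimal value, and $\chi_n^2$ denotes a chi-square variable. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the parameters $\theta,b,\Gamma$ introduced below, and in the lower bounds only on $\theta$.

When analyzing one iteration, we drop the index $k$, mark updated quantities with $+$, and condition on the past. We repeatedly use $\mathbb P(\chi^2_n\ge n/3)\ge1/7$, which follows from the Paley–Zygmund inequality.

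### 1.4 Organization of the Paper

Section 2 defines the estimators and algorithms. Section 3 contains the convergence and complexity results, and Section 4 concludes. Three proofs are deferred to Appendix A.

## 2 Algorithmic Framework

**Assumption 1.** $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu$. Each $f(\cdot,\zeta)$ has an $L_f$-Lipschitz gradient with mean $\nabla F$. Realizations of $\zeta$ are i.i.d. and independent of the directions, which are drawn afresh at each iteration.

**Assumption 2.** There are $\sigma>0$ and $b\ge1$ such that, at every $x$, the noise $\xi=\nabla f(x,\zeta)-\nabla F(x)$ satisfies
$$\mathbb E\exp(\|\xi\|^2/\sigma^2)\le e,\qquad \mathbb E\|\xi\|^2\ge\sigma^2/b.$$

Assumption 2 is stronger than the variance bound in [1]. Gaussian noise of total variance $s^2$ satisfies it with $\sigma=2s$ and $b=4$. Our lower bounds use such noise, so they apply under either set of assumptions.

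### 2.1 Gradient Estimation Methods

Given directions $T=\{u_1,\dots,u_N\}$ with $N\le d$ and a radius $\nu>0$, a realization $\zeta_i$ yields
$$g_i=\gamma\sum_{j=1}^N\frac{f(x+\nu u_j,\zeta_i)-f(x,\zeta_i)}{\nu}\,u_j .$$

**Table 2.1.** The estimators of [1].

| Method | Directions | $\gamma$ | $\omega$ |
|---|---|---|---|
| FD | all $N=d$ coordinate vectors | $1$ | $1$ |
| GS | i.i.d. $\mathcal N(0,I)$ | $1/N$ | $(N+d+1)/N$ |
| SS | i.i.d. uniform on the unit sphere | $d/N$ | $(N+d-1)/N$ |
| RC | uniform $N$-subset of coordinate vectors | $d/N$ | $d/N$ |
| RS | uniform (Haar) orthonormal $N$-frame | $d/N$ | $d/N$ |

Put $A=\gamma\sum_ju_ju_j^T$ and $\varrho=L_f\nu d^{3/2}$. Smoothness gives
$$g_i=A\nabla f(x,\zeta_i)+r_i,\qquad \|r_i\|\le r:=\tfrac12L_f\nu\gamma\textstyle\sum_j\|u_j\|^3. \tag{2.1}$$

**Lemma 2.1.** For every method, $\mathbb EA=I$, $\mathbb EA^2=\omega I$, $d/N\le\omega\le3d/N$, and $\mathbb Er^4\le C\varrho^4$. Moreover $\mathbb E\|Av\|^4\le C\omega^3\|v\|^4$ for all $v$. Except for RC, $\omega^3$ may be replaced by $\omega^2$.

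We call a method *isotropic* if it is RS, or if it is GS or SS with $10N\le d$. The orthogonal projector $P$ onto $\operatorname{span}T$ is then uniformly distributed.

**Lemma 2.2.** For an isotropic method there is a random variable $H\ge1$, independent of $P$ and the samples, such that $\mathbb EH^{2N}\le C^N$, $r\le H\varrho$, and
$$H^{-1}\tfrac dN\|Pv\|\le\|Av\|\le H\tfrac dN\|Pv\|\quad\text{for all }v.$$
For fixed $v\ne0$ and $\Sigma\succeq0$,
$$\mathbb P\big(\|Pv\|^2\le\operatorname{tr}(P\Sigma)\big)\le\big(C\operatorname{tr}\Sigma/\|v\|^2\big)^{N/2}. \tag{2.2}$$

Both lemmas are proved in Appendix A.

### 2.2 Adaptive Sampling

Let $g_T=\mathbb E[g_1\mid T]$ and $v_T=\mathbb E[\|g_1-g_T\|^2\mid T]$. For a sample size $m$ and a tolerance $\theta>0$, Conditions 3 and 1 of [1] are, respectively, the following.

**Condition A (averaged).** $\ \mathbb Ev_T/m\le\theta^2\,\mathbb E\|g_T\|^2$.

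**Condition B (direction-wise).** $\ v_T/m\le\theta^2\|g_T\|^2$.

The implemented test is the sample version of Condition B. It uses
$$\bar g=\frac1m\sum_{i=1}^m g_i,\qquad V=\frac1{m-1}\sum_{i=1}^m\|g_i-\bar g\|^2.$$

**Test 1.** If $V/m\le\theta^2\|\bar g\|^2$, set $m^+=m$. Otherwise the test *fails*, and
$$m^+=\min\big\{\Gamma m,\ \lceil V/(\theta^2\|\bar g\|^2)\rceil\big\}.$$

Here $\Gamma\in\{2,3,\dots,\infty\}$, and $\Gamma=\infty$ is the rule of [1], with the variance computed from the whole sample. Our lower bounds hold for every $\Gamma$. Our upper bounds take $\Gamma<\infty$. Some safeguard is necessary there, because discrete noise can give $\bar g=0<V$ with positive probability.

### 2.3 The Complete Algorithms

Both algorithms take as input $x_0$, a sample size $m_0\ge2$ and a step size $\alpha$. They carry the sample size from one iteration to the next.

**Algorithm 1** (from [1]).
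1. Draw $T$ and $m$ samples, and obtain $m^+$ from Test 1.
2. Append $m^+-m$ samples, and let $g^+$ be the mean of all $m^+$ estimates.
3. Set $x^+=x-\alpha g^+$.

**Algorithm 2** (separate test).
1. Draw $T$ and $m$ samples. Set $g^+=\bar g$ and $x^+=x-\alpha g^+$.
2. Independently, with probability $N/d$, obtain $m^+$ from Test 1 applied to the FD estimator at $x$ with $m$ fresh samples. Otherwise set $m^+=m$.

We write
$$a=\alpha\omega L,\qquad \tau=\frac1{\alpha\mu}=\frac{\omega\kappa}{a}.$$
Let $K(\epsilon)$ be the first $k$ with $F(x_k)-F^*\le\epsilon$. Let $W(\epsilon)$ be the number of function evaluations in iterations $0,\dots,K(\epsilon)-1$. Iteration $k$ of Algorithm 1 costs $(N+1)m_{k+1}$ evaluations.

## 3 Theoretical Results

Put $w=m/m^+$ and $\Delta=1/m-1/m^+=(1-w)/m$. The first lemma accounts for the dependence of $m^+$ on the sample.

**Lemma 3.1.** In Algorithm 1,
$$\mathbb E[g^+-g_T\mid T]=-\mathbb E[(1-w)(\bar g-g_T)\mid T], \tag{3.1}$$
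$$\|\mathbb E[g^+-g_T\mid T]\|^2\le v_T\,\mathbb E[\Delta\mid T],\qquad \mathbb E[\|g^+-g_T\|^2\mid T]\le\frac{5v_T}{4m}, \tag{3.2}$$
$$(1-\theta^2)\,\mathbb Ev_T\le\theta^2m\,\mathbb E\|g_T\|^2+2\sqrt{\mathbb EV^2\;\mathbb E(1-w)}. \tag{3.3}$$
Moreover, $\mathbb EV^2\le4\,\mathbb E\|g_1-g_T\|^4$.

*Proof.* We have
$$g^+-g_T=w(\bar g-g_T)+\frac1{m^+}\sum_{m<i\le m^+}(g_i-g_T).$$
Given $T$ and the first $m$ samples, the last term is centered, with second moment $v_T(m^+-m)/(m^+)^2\le v_T/(4m)$. This proves (3.1) and the second bound in (3.2). The first bound follows from (3.1), Cauchy–Schwarz and $(1-w)^2\le1-w$.

Next, $V\le\theta^2m\|\bar g\|^2+2(1-w)V$. Indeed, either $wV\le\theta^2m\|\bar g\|^2$, or the cap is active and $w\le1/2$. Take expectations and use $\mathbb EV=\mathbb Ev_T$ and $m\mathbb E\|\bar g\|^2=m\mathbb E\|g_T\|^2+\mathbb Ev_T$ to obtain (3.3). The last claim follows from $V\le\frac2m\sum_i\|g_i-g_T\|^2$. ∎

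### 3.1 Convergence Analysis

Define $\Phi=F(x)-F^*+\sigma^2/(\mu m)$.

**Lemma 3.2.** Suppose Assumptions 1 and 2 hold, $\theta\in(0,1)$ and $\Gamma<\infty$. There is $c>0$ such that, if $a\le c$ and $\varrho^2\le c\min\{\sigma^2,\mu\epsilon\}$, then both algorithms, with any method, satisfy
$$\mathbb E\Phi^+\le(1-c/\tau)\Phi\qquad\text{whenever }\Phi>\epsilon.$$

*Proof.* By (2.1), Lemma 2.1 and Minkowski's inequality, when $\varrho/\sigma$ is small,
$$c\omega\sigma^2\le\mathbb Ev_T\le C\omega\sigma^2,\qquad \mathbb EV^2\le C\omega^3\sigma^4,\qquad \mathbb E\|g_T\|^2\le C\omega(\|\nabla F\|^2+\varrho^2).$$
Put $\mathcal E=\varrho^2+\omega\sigma^2\mathbb E\Delta$. Inserting these bounds in (3.3) and applying Young's inequality to the square root gives
$$\sigma^2/m\le C(\|\nabla F\|^2+\mathcal E). \tag{3.4}$$
For Algorithm 2, apply the same argument to FD, conditionally on the test being run. The conditional mean of $\Delta$ is $(d/N)\mathbb E\Delta\le\omega\mathbb E\Delta$, so (3.4) holds again.

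The bounds (3.2) also hold for Algorithm 2, where $g^+=\bar g$. With (2.1) they give
$$\|\mathbb Eg^+-\nabla F\|^2\le C\mathcal E,\qquad \mathbb E\|g^+\|^2\le C\omega(\|\nabla F\|^2+\varrho^2+\sigma^2/m).$$
Hence, by $L$-smoothness,
$$\mathbb EF(x^+)\le F(x)-\tfrac\alpha2\|\nabla F\|^2+Ca\alpha(\|\nabla F\|^2+\sigma^2/m)+C\alpha\mathcal E.$$
For small $a$, (3.4) bounds the right side by
$$F(x)-c\alpha(\|\nabla F\|^2+\sigma^2/m)+C\alpha\mathcal E.$$
Strong convexity gives $\|\nabla F\|^2+\sigma^2/m\ge\mu\Phi$. Since $C\alpha\omega=Ca/L\le1/\mu$, the decrease of $\sigma^2/(\mu m)$ absorbs the term in $\mathbb E\Delta$. Thus $\mathbb E\Phi^+\le(1-c/\tau)\Phi+C\alpha\varrho^2$, and the bound on $\varrho$ absorbs the last term. ∎

**Theorem 3.3 (Iteration complexity).** Under the conditions of Lemma 3.2,
$$\mathbb P(K(\epsilon)>k)\le(1-c/\tau)^k\,\Phi_0/\epsilon.$$

*Proof.* Let $t_0\ge K(\epsilon)$ be the first $k$ with $\Phi_k\le\epsilon$. Lemma 3.2 gives $\mathbb E[\Phi_k\mathbf 1\{t_0>k\}]\le(1-c/\tau)^k\Phi_0$. Apply Markov's inequality. ∎

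The four randomized methods therefore share one iteration bound. They differ in the sample sizes they request.

### 3.2 Complexity Analysis

#### 3.2.1 Randomized Coordinates

In this subsection, subscripts on $x$ and $y$ denote coordinates. Consider
$$f(x,\zeta)=\frac\mu2x_1^2+\frac L2\sum_{j=2}^dx_j^2+\zeta x_2,\qquad\zeta\sim\mathcal N(0,s^2),\quad\kappa\ge2. \tag{3.5}$$
The slow first coordinate determines the running time. Whenever $T$ contains $e_2$ but not $e_1$, the test demands relative accuracy in coordinates that converge $\kappa$ times faster.

**Theorem 3.4 (Lower bound for RC).** Apply Algorithm 1 with RC to (3.5), from any point with $x_1<0$. Fix any $N<d$, $\theta>0$, $\Gamma$, $m_0$ and $a\in(0,1]$. The radius $\nu\in(0,1]$ may depend on $\epsilon$. Then
$$\lim_{\epsilon\to0}\mathbb P\big(W(\epsilon)\ge\epsilon^{-\lambda}\big)=1\qquad\text{for every }\ \lambda<\frac{\kappa}{1+C\sqrt a/(1-N/d)}.$$

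*Proof.* Let $p=N/d$. For $j\ge2$ put $y_j=L(x_j+\nu/2)$, the exact forward difference of $F$ along $e_j$. A sampled coordinate $j\ge3$ is updated by $y_j^+=(1-a)y_j$. If $e_2\in T$, then $y_2^+=(1-a)y_2-a\bar\zeta^+$, where $\bar\zeta^+$ is the mean of all $m^+$ samples. Define
$$z=\Big(y_2^2+D\sum_{j\ge3}y_j^2\Big)\Big/s^2,\qquad D=60\theta^2.$$

*Step 1: the fast coordinates contract.* If $e_2\in T$, then (3.2) and Young's inequality give
$$\mathbb E[(y_2^+)^2\mid T]\le\big((1-a)^2+\tfrac12a^{3/2}\big)y_2^2+2\sqrt a\,s^2\,\mathbb E[\Delta\mid T]+\frac{5a^2s^2}{4m}.$$
Put $\beta=2-\frac74\sqrt a\in[\frac14,2)$, so that $2-a-\frac12\sqrt a\ge\beta+\frac a4$. Averaging over $T$,
$$\mathbb Ez^+\le z-pa\Big(\beta+\frac a4\Big)z+\frac{5pa^2}{4m}+2\sqrt a\,\mathbb E\Delta. \tag{3.6}$$

*Step 2: if $z\le5/m$, the sample size tends to double.* With probability at least $p(1-p)$, $T$ contains $e_2$ but not $e_1$. Let $\bar\zeta$ and $\hat s^2$ be the mean and variance of the first $m$ samples. These are independent. Since $|y_2|\le s\sqrt{5/m}$, with probability at least $c$ we have both
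$$(y_2+\bar\zeta)^2\le\frac{5s^2}{Dm}\qquad\text{and}\qquad\hat s^2\ge\frac{s^2}3.$$
Also $\sum_{j\ge3}y_j^2\le5s^2/(Dm)$. On these events,
$$\theta^2m\|\bar g\|^2\le\frac{10\theta^2s^2}{Dp^2}=\frac{s^2}{6p^2}\le\frac V2,$$
so $m^+\ge2m$. Hence $\mathbb E\Delta\ge\eta/m$ with $\eta=c\,p(1-p)$.

*Step 3: the sample size grows at the fast rate.* Let $\ell=2\sqrt a+12pa/\eta$ and $\Psi=z+\ell/m$.

If $z>5/m$, then (3.6) gives $\mathbb E\Psi^+\le\Psi-pa\beta z$. If $z\le5/m$, then (3.6) and Step 2 give $\mathbb E\Psi^+\le\Psi-10pa/m$. In both cases the decrease is at least
$$pa\beta\max\{z,5/m\}\ge\rho\Psi,\qquad \rho:=\frac{pa\beta}{1+\ell/5}.$$
Therefore $\mathbb E[1/m_k]\le(\Psi_0/\ell)e^{-\rho k}$, where $\Psi_0$ is bounded uniformly in $\nu\le1$.

*Step 4: the run lasts for the slow time.* When sampled, the first coordinate becomes $(1-a/\kappa)x_1-a\nu/(2\kappa)$. It stays negative, and its modulus is multiplied by at least $1-a/\kappa\ge e^{-a/(\kappa-a)}$. Fix $\delta\in(0,1)$ and set
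$$n=\Big\lfloor(1-\delta)\frac{\kappa-a}{2pa}\log\frac1\epsilon\Big\rfloor.$$
With probability tending to one, $e_1$ is sampled at most $(1+\delta)pn$ times in the first $n$ iterations. Then $x_1^2$ remains at least $\epsilon^{1-\delta^2}$ times its initial value, so $K(\epsilon)>n$ for small $\epsilon$.

By Step 3 and Markov's inequality, $W(\epsilon)\ge m_n\ge e^{(1-\delta)\rho n}$ with probability tending to one. As $\delta$ is arbitrary, the claim holds for every $\lambda$ below
$$\frac{\rho(\kappa-a)}{2pa}=\frac{(\kappa-a)(1-\frac78\sqrt a)}{1+\ell/5}\ge\frac{\kappa}{(1+a)(1+7\sqrt a)(1+\ell/5)}.$$
Since $\ell\le C\sqrt a/(1-p)$, the last denominator is at most $1+C\sqrt a/(1-p)$. ∎

**Remark 1.** Under Condition A, the same problem costs $O(\epsilon^{-1}\log(1/\epsilon))$ evaluations [1]. Under the conditions of Theorem 3.3, the bound $m_k\le\Gamma^km_0$ gives $W(\epsilon)\le\epsilon^{-C\tau}$ with probability tending to one. For $N=d/2$, finite $\Gamma$ and fixed small $a$, the worst-case exponent is therefore $\Theta(\kappa)$.

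For $N=1$, the effect persists with exact population quantities and with sample sizes that may decrease.

**Proposition 3.5.** Apply RC with $N=1$ to (3.5), starting from $x_1<0\le x_2$, with $\nu\in(0,1]$ and the step size $a=1/(4(1+\theta^2))$ of [1]. Let each sample size be any function of the past and of $T$ that satisfies Condition B. Then $\mathbb P(W(\epsilon)\ge\epsilon^{-\lambda})\to1$ for every $\lambda<\frac78(\kappa-a)$.

*Proof.* When $T=\{e_2\}$, Condition B reads $m\ge s^2/(\theta^2y_2^2)$. Hence
$$\mathbb E[(y_2^+)^2\mid T]\le\big((1-a)^2+a^2\theta^2\big)y_2^2=(1-\tfrac74a)y_2^2.$$
After $k$ iterations, $\mathbb Ey_2^2$ is thus at most $e^{-7pak/4}$ times its initial value.

Take $n$ as in Step 4, whose conclusion $K(\epsilon)>n$ does not depend on the sample sizes. With probability tending to one, $e_2$ is sampled between iterations $\lceil(1-\delta)n\rceil$ and $n$. At the first such iteration, $y_2$ still has its value from iteration $\lceil(1-\delta)n\rceil$. By Markov's inequality, the sample size there exceeds $\exp(\frac74(1-\delta)^2pan)$ with probability tending to one. Let $\delta\to0$. ∎

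#### 3.2.2 Isotropic Directions and the Separate Test

We first bound the probability that the test fails when the sample is already $R$ times larger than necessary.

**Lemma 3.6.** Suppose Assumptions 1 and 2 hold and $\|\nabla F(x)\|^2\ge R\max\{\sigma^2/m,\varrho^2\}$. Then Test 1 fails with probability at most $(Cq/R)^q$. This holds for all $q\in[\frac12,\frac N2]$ for an isotropic method, and for all $q\ge\frac12$ for FD.

*Proof.* Let $G$ and $\hat\Sigma$ be the sample mean and sample covariance of the vectors $\nabla f(x,\zeta_i)$. Under Assumption 2, the inequality of Juditsky and Nemirovski (see [7, Lemma 2.3]) states that
$$\mathbb P\big(\|G-\nabla F\|\ge\sqrt2(1+t)\sigma/\sqrt m\big)\le e^{-t^2/3},\qquad t\ge0.$$
So $\|G\|\ge\|\nabla F\|/2$, except with probability at most $Ce^{-cR}\le(Cq/R)^q$.

Put $Y=\operatorname{tr}\hat\Sigma/\sigma^2\le\frac2m\sum_i\|\xi_i\|^2/\sigma^2$. Jensen's inequality gives $\mathbb Ee^{Y/2}\le e$, and hence $\mathbb E(1+Y)^q\le(Cq)^q$.

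By (2.1), $\|\bar g\|\ge\|AG\|-r$ and $\sqrt V\le\sqrt{\operatorname{tr}(A\hat\Sigma A)}+\sqrt2\,r$. Failure therefore implies $\|AG\|^2\le C(\operatorname{tr}(A\hat\Sigma A)/m+r^2)$. By Lemma 2.2, it then implies
$$\|PG\|^2\le\operatorname{tr}(P\Sigma),\qquad\Sigma:=CH^4\big(\hat\Sigma/m+\varrho^2I/d\big).$$
For FD the same holds with $P=I$ and $H=1$.

When $\|G\|\ge\|\nabla F\|/2$, we have $\operatorname{tr}\Sigma/\|G\|^2\le CH^4(1+Y)/R$. Given $H$ and such samples, the failure probability is at most $(CH^4(1+Y)/R)^q$. This follows from (2.2) for isotropic methods and is immediate for FD. Take expectations, using $\mathbb EH^{4q}\le(\mathbb EH^{2N})^{2q/N}\le C^q$. ∎

**Theorem 3.7 (Sample complexity).** Let $\delta\in(0,1)$ and $0<\epsilon<\Phi_0$. Consider either

(a) Algorithm 1 with an isotropic method, and $R=C\min\{N,\log(e\tau/\delta)\}\,(\tau/\delta)^{2/N}$; or

(b) Algorithm 2 with any method, and $R=C\log(e\kappa/(a\delta))$.

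If the conditions of Lemma 3.2 hold and $\varrho^2\le\mu\epsilon/R$, then with probability at least $1-\delta$,
$$W(\epsilon)\le\frac{CN\tau}{\delta}\left(m_0\Big\lceil\log_4\frac{\Phi_0}\epsilon\Big\rceil+R\,\frac{\sigma^2}{\mu\epsilon}\right).$$
Here $N\tau\le3d\kappa/a$.

*Proof.* Let $\epsilon_i=4^i\epsilon$ and $I=\lceil\log_4(\Phi_0/\epsilon)\rceil$. Let $t_i$ be the first $k$ with $\Phi_k\le\epsilon_i$, so that $t_I=0$ and $K(\epsilon)\le t_0$. For $0\le i<I$, *phase $i$* consists of the iterations $t_{i+1}\le k<t_i$.

Phase $i$ begins with $\Phi\le4\epsilon_i$. By Lemma 3.2, each of its iterations decreases the nonnegative quantity $\Phi$ by at least $c\epsilon_i/\tau$ in conditional expectation. By optional stopping, its expected length is at most $C\tau$.

Set
$$M_i=\frac{\Gamma\,2^iR\sigma^2}{\mu\epsilon_i}=\frac{\Gamma\,2^{-i}R\sigma^2}{\mu\epsilon}.$$
Call an iteration of phase $i$ *bad* if $m^+>\max\{m,M_i\}$. A bad iteration requires a failed test and $m>M_i/\Gamma$. As $R\ge2$, the latter gives $\sigma^2/(\mu m)<\epsilon_i/2$. Then $F(x)-F^*>\epsilon_i/2$, and
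$$\|\nabla F(x)\|^2>\mu\epsilon_i\ge2^iR\max\{\sigma^2/m,\varrho^2\}.$$

Let $\pi$ be the probability of running the test, so $\pi=1$ in case (a) and $\pi=N/d$ in case (b). By Lemma 3.6, the expected number of bad iterations is at most
$$\sum_{i\ge0}C\pi\tau\Big(\frac{Cq}{2^iR}\Big)^q\le C\pi\tau\Big(\frac{Cq}R\Big)^q.$$
In case (a), take $q=\min\{N/2,\log(e\tau/\delta)\}$. In case (b), take $q=\log(e\kappa/(a\delta))$ and use $\pi\tau\le3\kappa/a$. If the constant in $R$ is large enough, the bound is at most $\delta/2$.

The thresholds $M_i$ increase from one phase to the next. If no iteration is bad, induction therefore gives $m^+\le\max\{m_0,M_i\}$ throughout phase $i$. Iteration $k$ costs at most $n_km_{k+1}$, where $n_k=N+1$, plus $d+1$ if a separate test is run. The conditional mean of $n_k$ is at most $4N$. Without bad iterations,
$$W(\epsilon)\le\sum_{i<I}(m_0+M_i)\sum_{k\in\text{phase }i}n_k.$$
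The right side has expectation at most $CN\tau\big(m_0I+R\sigma^2/(\mu\epsilon)\big)$. Markov's inequality at level $\delta/2$ completes the proof. ∎

The factor $\tau^{2/N}$ in case (a) cannot be removed.

**Theorem 3.8 (Lower bound for isotropic methods).** Let $\theta,\delta\in(0,1)$, $d\ge CN$ and $\tau\ge\omega$. Apply Algorithm 1 with GS, SS or RS to
$$f(x,\zeta)=\tfrac\mu2\|x\|^2+\zeta^Tx,\qquad\zeta\sim\mathcal N(0,s^2I/d),$$
with any $\Gamma$, $m_0\ge2$ and $x_0\ne0$. For all sufficiently small $\epsilon$, if $\varrho^2\le\mu\epsilon\tau^{-2/N}$, then with probability at least $1-\delta$,
$$W(\epsilon)\ge c\,\delta\,N\tau^{1+2/N}\frac{s^2}{\mu\epsilon}.$$

*Proof.* See Appendix A.3. ∎

**Table 3.1.** Leading terms of the worst-case sample complexity, under the hypotheses of the respective theorems, for fixed $a$ and $\delta$. Here $U=d\kappa\sigma^2/(\mu\epsilon)$, and $\tilde\Theta$ hides a factor $\min\{N,\log(d\kappa)\}$.

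| Method | Condition A, from [1] | Algorithm 1 | Algorithm 2 |
|---|---|---|---|
| RC | $O(U\log\frac1\epsilon)$ | at least $\epsilon^{-c\kappa(1-N/d)}$ | $O(U\log(2\kappa))$ |
| RS | $O(U\log\frac1\epsilon)$ | $\tilde\Theta\big(U(d\kappa/N)^{2/N}\big)$ | $O(U\log(2\kappa))$ |
| GS, SS | $O(dU\log\frac1\epsilon)$ | $\tilde\Theta\big(U(d\kappa/N)^{2/N}\big)$ | $O(U\log(2\kappa))$ |

**Remark 2.** The problem in Theorem 3.8 satisfies Assumption 1 for every $L\ge\mu$, and $\kappa$ enters through the step size $\alpha=a/(\omega L)$. Even the step size $1/(\omega\mu)$ leaves a factor $d(d/N)^{2/N}$.

**Remark 3.** RC and RS have the same $\mathbb EA$ and $\mathbb EA^2$, and they receive identical bounds in [1]. Under Test 1, their costs are different powers of $1/\epsilon$ once $\kappa$ is large. They are separated by the lower tail of $\|Av\|$, which these two moments do not control.

## 4 Final Remarks

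The norm test divides by the squared length of a projected gradient, so its cost depends on how often that projection is nearly zero. Coordinate directions repeatedly miss a slow coordinate, which changes the exponent of $1/\epsilon$. Rotation-invariant directions overshoot the sample size by a factor $R$ with probability about $R^{-N/2}$, which costs a factor $\tau^{2/N}$. The remedies are to use about $\log(d\kappa)$ rotation-invariant directions or to separate the test from the step.

These results concern the cost of this test, and we do not claim that $U$ is optimal in $\kappa$ among all algorithms. The upper bounds require a finite growth cap, a sufficiently small $a$, and light-tailed noise that does not vanish. Removing the factor $\min\{N,\log(d\kappa)\}$ and determining how much coupling between coordinates protects RC remain open.

## A Supplementary Proofs

### A.1 Proof of Lemma 2.1

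Let $\|v\|=1$. For FD, RC and RS we have $A=\omega P$ and $\mathbb EP=I/\omega$. This gives the first two moments and $\mathbb E\|Av\|^4\le\omega^2\mathbb E\|Av\|^2=\omega^3$. For RS, $\mathbb E\|Pv\|^4=N(N+2)/(d(d+2))\le3/\omega^2$, which gives the sharper bound.

For GS and SS, $A$ is the mean of $N$ independent copies of $A_1=uu^T$ and $A_1=d\,uu^T$, respectively. In both cases $\mathbb EA_1=I$ and $\mathbb E\|A_1v\|^4\le Cd^2$. The second moment $\mathbb EA_1^2$ equals $(d+2)I$ and $dI$, respectively, which gives $\omega$. For i.i.d. centered vectors, $\mathbb E\|\sum_{j\le N}X_j\|^4\le3N^2\mathbb E\|X_1\|^4$. Hence $\mathbb E\|Av\|^4\le C(1+d^2/N^2)\le C\omega^2$.

Finally, $r=L_f\nu d/2\le\varrho$ for every method except GS. For GS, Jensen's inequality and $\mathbb E\|u\|^{12}\le Cd^6$ give $\mathbb Er^4\le C\varrho^4$. ∎

### A.2 Proof of Lemma 2.2

*The variable $H$.* For RS take $H=1$. For GS and SS, realize the directions as the columns, or the normalized columns, of a $d\times N$ standard Gaussian matrix. Its range is independent of its extreme singular values $s_-\le s_+$. Put
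$$H=\max\{s_+/\sqrt d,\ \sqrt d/s_-\}^4.$$
The column norms lie in $[s_-,s_+]$. Hence the nonzero eigenvalues of $(N/d)A$ lie in $[s_-^2/d,\,s_+^2/d]$ for GS and in $[s_-^2/s_+^2,\,s_+^2/s_-^2]$ for SS. Both intervals lie in $[1/H,H]$. For GS we also have $r\le L_f\nu s_+^3\le H\varrho$.

With $n=d-N+1$, the following bounds hold for $t>0$:
$$\mathbb P\big(s_+\ge(2+t)\sqrt d\big)\le e^{-dt^2/2},\qquad \mathbb P\big(s_-\le\sqrt d/t\big)\le\Big(\frac{ed}{nt}\Big)^n.$$
The first is from [8]. The second is [9, Proposition A.3], and for $N=1$ it follows from the chi-square Chernoff bound. Since $10N\le d$, the second bound is at most $(4/t)^{9N}$ for $t\ge4$. Integrating both tails against $8Nt^{8N-1}$ gives $\mathbb EH^{2N}\le C^N$.

*Proof of (2.2).* Normalize $\|v\|=1$. We may assume $t:=\operatorname{tr}\Sigma\le1/4$ and $N<d$, the other cases being trivial. Let $B=\|Pv\|^2$, $\Pi=I-vv^T$ and $\Lambda=\operatorname{tr}(P\Pi\Sigma\Pi)$. The triangle inequality for the Frobenius norm gives $\operatorname{tr}(P\Sigma)\le2tB+2\Lambda$. So the event in (2.2) implies $B\le4\Lambda$.

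Given $B$, the law of $P$ is invariant under orthogonal maps fixing $v$. The matrix $\Pi P\Pi$ has rank at most $N$ and norm at most one. For a unit vector $u\perp v$, the variable $u^TPu$ is thus conditionally dominated by the squared norm of $N$ coordinates of a uniform unit vector in $\mathbb R^{d-1}$. The $N$th moment of the latter is
$$\prod_{j=0}^{N-1}\frac{N+2j}{d-1+2j}\le\Big(\frac{6N}d\Big)^N.$$
Diagonalizing $\Pi\Sigma\Pi$ and using Minkowski's inequality gives $\mathbb E[\Lambda^N\mid B]\le(6tN/d)^N$.

By [10, Lemma 2.2], $\mathbb P(B\le yN/d)\le(ey)^{N/2}$ for all $y>0$. Therefore
$$\mathbb P(B\le4\Lambda)\le\mathbb E\min\Big\{1,\Big(\frac{24tN}{dB}\Big)^N\Big\}\le\int_0^1(24et)^{N/2}h^{-1/2}\,dh=2(24et)^{N/2}.\qquad∎$$

### A.3 Proof of Theorem 3.8

We choose large constants $Q_0$ and then $C_1$, depending only on $\theta$. Define
$$y=\frac{F(x)}\epsilon,\qquad Q=\frac{s^2}{m\mu^2\|x\|^2},\qquad Q_1=\min\{Q_0,\,C_1\tau^{-2/N}\},$$
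$$M=\frac{s^2}{2\mu\epsilon Q_1},\qquad Z=\frac{1+M/m}{y^2}.$$
Then $Q\ge Q_1$ if and only if $my\le M$. We claim that, for some $C_2=C_2(\theta)$,
$$\mathbb EZ^+\le Z+\frac{2C_2\,m}{M\tau}\qquad\text{whenever }y>1. \tag{A.1}$$

Assume $y>1$, so that $\varrho\le\mu\|x\|$. The remainder in (2.1) does not depend on the sample here, so $g_i-g_T=A\zeta_i$. Any random variable $X\ge\max\{1/2,\ \|x\|^4/\|x^+\|^4\}$ satisfies
$$Z^+\le\frac{(1+wM/m)X}{y^2}\le Z\Big(X-\frac{1-w}4\,\mathbf 1\{m\le M\}\Big). \tag{A.2}$$

Let $B=\|Px\|^2/\|x\|^2$, which has the law $\mathrm{Beta}(\frac N2,\frac{d-N}2)$. The step lies in $\operatorname{span}T$, so every point of the segment $[x,x^+]$ has squared norm at least $(1-B)\|x\|^2$. For $1\le l\le6$,
$$\mathbb E(1-B)^{-l}=\prod_{j=1}^l\frac{d-2j}{d-N-2j}\le1+\frac{CN}d. \tag{A.3}$$

*Case 1: $Q\ge Q_0$.* Lemmas 2.1 and 3.1 give
$$\mathbb Ev_T=\omega s^2,\qquad \mathbb EV^2\le C\omega^2s^4,\qquad m\mathbb E\|g_T\|^2\le C\omega s^2/Q_0.$$
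For large $Q_0$, (3.3) yields $\mathbb E(1-w)\ge c$. Here $m\le M$. Taking $X=(1-B)^{-2}$ in (A.2) gives $\mathbb EZ^+\le Z(1+CN/d-c/4)\le Z$, provided $d/N$ is large enough.

*An estimate for $Q<Q_0$.* The Hessian of $\|x\|^{-4}$ is at most $20\|x\|^{-6}I$. By Taylor's theorem we may take
$$X=1+\frac{4\alpha\,x^Tg^+}{\|x\|^2}+\frac{10\alpha^2\|g^+\|^2}{(1-B)^3\|x\|^2}.$$
This exceeds $1/2$ because $1-4u+10u^2\ge3/5$ for all real $u$.

Let $\bar\zeta$ be the mean of the first $m$ samples. Then
$$\mathbb E(x^TA\bar\zeta)^2=\frac{\omega s^2\|x\|^2}{dm}\le3Q_0\mu^2\|x\|^4.$$
With (2.1) and (3.1), this gives $\mathbb E\,x^Tg^+\le C\mu\|x\|^2$.

By (3.2), $\mathbb E[\|g^+\|^2\mid T]\le2\|g_T\|^2+\frac52v_T/m$. By Lemma 2.1, the right side has root mean square at most $C\omega\mu^2\|x\|^2$. Cauchy–Schwarz, (A.3) and $\omega\le\tau$ now give
$$\mathbb EX\le1+\frac C\tau+\frac{C\omega}{\tau^2}\le1+\frac{C_2}\tau, \tag{A.4}$$
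where $C_2$ does not depend on $C_1$.

*Case 2: $Q_1\le Q<Q_0$.* Now $Q_1=C_1\tau^{-2/N}$ and $m\le M$. Let $G=\mu x+\bar\zeta$, and let $\hat\Sigma$ be the sample covariance of the first $m$ samples. The variables $H,\bar\zeta,P,\hat\Sigma$ are independent. For a small constant $c_1\le1/Q_0$, consider in order the events
$$H\le C,\qquad\|\bar\zeta\|\le\frac{2s}{\sqrt m},\qquad\|PG\|^2\le c_1Q\frac Nd\|G\|^2,\qquad\operatorname{tr}(P\hat\Sigma)\ge\frac{Ns^2}{3d}.$$

The first two have probability at least $1/2$ each, by Markov's inequality.

For the third, $\|PG\|^2/\|G\|^2$ is distributed as $\chi_N^2/(\chi_N^2+\chi_{d-N}^2)$. It suffices that $\chi^2_{d-N}\ge d/6$ and that each of the $N$ squared Gaussians in $\chi_N^2$ is at most $c_1Q/6$. This has probability at least $\frac17(cc_1Q)^{N/2}$.

The fourth has conditional probability at least $1/7$, since $\operatorname{tr}(P\hat\Sigma)$ is distributed as $s^2\chi^2_{N(m-1)}/(d(m-1))$ given $P$.

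On all four events $\|G\|\le C\mu\|x\|$. Also $m\varrho^2\le M\mu\epsilon\tau^{-2/N}=s^2/(2C_1)$. Lemma 2.2 therefore gives
$$V\ge c\,\frac dN\,s^2,\qquad m\|\bar g\|^2\le C\Big(c_1\frac dN+\frac1{C_1}\Big)s^2.$$
For small $c_1$ and large $C_1$, this implies $V\ge2\theta^2m\|\bar g\|^2$, and so $w\le1/2$. Fixing $c_1$ and enlarging $C_1$, we obtain
$$\mathbb E(1-w)\ge(cQ_1)^{N/2}=\frac{(cC_1)^{N/2}}\tau\ge\frac{4C_2}\tau.$$
By (A.2) and (A.4), $\mathbb EZ^+\le Z$.

*Case 3: $Q<Q_1$.* Here $1/y<\min\{1,m/M\}$, so $Z\le2m/M$. Then (A.2) and (A.4) give (A.1). This proves the claim in all cases.

*Conclusion.* Let $J$ be the first $k$ with $m_0+\dots+m_k>\delta M\tau/(4C_2)$. This is a bounded stopping time. Since $Z_{K(\epsilon)}\ge1$, optional stopping in (A.1) gives
$$\mathbb P(K(\epsilon)\le J)\le\mathbb EZ_{\min\{K(\epsilon),J\}}\le Z_0+\delta/2.$$
As $M=O(1/\epsilon)$, we have $Z_0=O(\epsilon)$, so this probability is at most $\delta$ for small $\epsilon$. On the complementary event,
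$$W(\epsilon)\ge N(m_0+\dots+m_J)>\frac{\delta NM\tau}{4C_2}\ge c\,\delta\,N\tau^{1+2/N}\frac{s^2}{\mu\epsilon}.\qquad∎$$
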